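# Continuous Local Update Rules That Converge Globally in Cyclic Order Are Monotonic, Up to a Storage Term

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Convergence proofs for sequential reconstruction algorithms usually rely on monotonic increases of the objective. This paper proves a converse. We consider algorithms that visit blocks of pixels in a fixed cyclic order and update each block by one continuous rule. The rule sees only the restriction of the objective to that block, the block's value, and possibly a finite-dimensional memory of its own. We call the rule globally convergent on a class of problems if its state converges to a state at the maximizer, uniformly over compact sets of initial states, for every problem in the class and every number of blocks. A memoryless rule that is globally convergent on strictly concave Poisson likelihoods must be monotonic at every step. A rule with memory that is globally convergent on all smooth, strictly concave, coercive objectives must be monotonic, on states reachable from rest, for the objective minus one storage term per block. The storage function is independent of the problem, and it vanishes if the rule is invariant to rescaling the objective. The strict forms of these conditions, with continuous coercive storage, are sufficient. The proofs turn a net loss by one block into an exact periodic orbit of a problem with many blocks.*

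## I. INTRODUCTION

Likelihood-based image reconstruction from Poisson data [2] requires maximizing a concave function of many nonnegative variables. Sequential methods, which revise one pixel or one small block at a time, handle the constraints and the penalty easily and are often fast. The designer of such a method must choose a rule for revising a single block.

Fessler and Hero [1] sorted algorithms into three kinds: those that increase the objective by construction, those forced to do so by a line search, and those with no such guarantee. Their space-alternating generalized EM (SAGE) algorithms are of the first kind, and they proved global convergence from that property. Their closest competitor, the coordinate-wise Newton-Raphson (CNR) method of Bouman and Sauer [3], was of the third kind, and it converged in their experiments too. This raises a basic question. Is monotonicity just a convenient method of proof, or must a reliable sequential algorithm have it?

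Earlier work mostly treats sufficiency. Monotonic methods converge under mild conditions [1, 8, 9]. When a method has resisted analysis, it has been replaced by a monotonic variant. This was done for CNR in tomography [4, 5], and for its counterpart in matrix factorization [6, 7]. For simultaneous updates monotonicity is not necessary, as Nesterov's method shows [10].

Known negative results concern particular methods. For positive definite quadratics, successive over-relaxation converges exactly for the relaxation parameters that make it monotonic [11], but necessity is then already visible in one variable. Exact coordinate ascent can cycle on a nonconcave objective [12] or on one that is not strictly concave [13]. Goujaud, Taylor and Dieuleveut [14] constructed cycles of the heavy-ball method. We share with them the use of a cyclic symmetry.

The closest ideas come from control theory. Converse passivity theorems show, in various settings, that a system that is stable in every passive environment is itself passive [15–17]. The destabilizing environment there may be any passive system. Here it must consist of other pixels, running the same rule in a prescribed order on a single concave objective. Our main task is to show that such an environment is rich enough.

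We show that it is. Suppose a continuous rule converges on one-block problems, but can be driven from rest to a net loss. Then it has a nonconstant periodic orbit on a problem with many blocks. For memoryless rules a single decreasing step is enough, and the problem can be an unpenalized emission likelihood with integer counts and positive background. The argument does not depend on the form of the rule, the block size, or the size of the loss.

Section II defines the algorithms and states the main theorem. Section III treats maximum likelihood. Section IV treats arbitrary smooth convex penalties and rules with memory. Section V discusses the limits of the results. Appendices I and II prove the main theorem.

## II. SEQUENTIAL METHODS

### A. Problem

An *objective* is a $C^\infty$, strictly concave function $\Phi$ on $\mathbb R^p_+$ with bounded superlevel sets. It has a unique maximizer. Let $\mathcal C$ be the class of all objectives, for all $p$.

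Fix a smooth function $\psi$ on $(0,\infty)$ with $\psi''<0$ and $\psi'(\infty)=0$. Let $\mathcal L\subset\mathcal C$ consist of the objectives that have, up to a constant, the form

$$\Phi(\lambda)=\sum_n y_n\,\psi(r_n+a_n\cdot\lambda)-c\cdot\lambda. \tag{1}$$

Here the $y_n$ are nonnegative integers, $r_n>0$, $a_n\ge0$ and $c>0$, with vector inequalities read entrywise. We call the terms of the sum *rays*.

For $\psi=\log$, the class $\mathcal L$ consists exactly of the strictly concave emission log-likelihoods with positive background. Those have $c=\sum_n a_n$. Any other $c>0$ is obtained by multiplying all $(r_n,a_n)$ by a small factor and appending rays with zero counts. Other admissible choices of $\psi$ are $-e^{-t}$ and the logistic $-\log(1+e^{-t})$.

Subtracting smooth convex penalties that are bounded below gives all of $\mathcal C$. Indeed, if $\Phi\in\mathcal C$, then $-\Phi-c\cdot\lambda$ is such a penalty for small $c>0$.

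### B. Algorithm

Fix a block size $d$ and write $\lambda=(x_0,\dots,x_{G-1})$ with $x_k\in\mathbb R_+^d$. A *section* of $\Phi$ is the function of one block obtained by freezing the others. Let $\mathcal F$ be a class of objectives closed under taking sections, such as $\mathcal L$ or $\mathcal C$. Let $\mathcal F_d$ denote its members in $d$ variables.

Each block has a *state* $s=(x,\zeta)$ in $Z=\mathbb R_+^d\times M$. The memory $\zeta$ lies in a closed convex set $M$ of finite dimension. If $M$ is a point, the rule is *memoryless*.

Let $\|f\|_j$ be the largest absolute value on $[0,j]^d$ of the partial derivatives of $f$ of orders $1,\dots,j$. Convergence of sections means convergence in each of these seminorms.

*Definition 1:* A *rule* on $\mathcal F$ is a continuous map $U:\mathcal F_d\times Z\to Z$. Its algorithm is as follows.

> For $\tau=0,1,\dots$: let $k=\tau \bmod G$, let $\phi$ be the current section of $\Phi$ through block $k$, and replace $s_k$ by $U(\phi,s_k)$.

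Exact block ascent, projected Newton steps, and their relaxed or extrapolated versions are examples.

### C. Convergence Properties

*Definition 2:* A rule is *globally convergent* on $\mathcal F$ if the following holds for every $G\ge1$ and every $\Phi\in\mathcal F$ with $G$ blocks. There is a joint state of the blocks, whose image is the maximizer, to which the iterates converge uniformly over compact sets of initial states.

The rule *settles* if this holds for $G=1$. The limit for $\phi\in\mathcal F_d$ is then the *rest state* $s^*(\phi)$. By continuity it is a fixed point of $U(\phi,\cdot)$.

*Definition 3:* A *run* is a finite sequence of states $s_{t+1}=U(\phi_t,s_t)$, with arbitrary $\phi_t\in\mathcal F_d$. Writing $x_t$ for the value in $s_t$, its *gain* is

$$W=\sum_t\big[\phi_t(x_{t+1})-\phi_t(x_t)\big].$$

A *tilt* of $h\in\mathcal F_d$ is a member of $\mathcal F_d$ of the form $h(x)+g\cdot x$.

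In both $\mathcal L$ and $\mathcal C$, the tilts of $h$ form a convex set. For every $z\in\mathbb R_+^d$ this set contains

$$h_z(x)=h(x)-\nabla h(z)\cdot x, \tag{2}$$

whose maximizer is $z$. For $\mathcal L$ this follows from (1), because $\psi'>0$ and strict concavity forces each pixel to meet a ray with $y_n>0$.

We first record the standard sufficient condition (cf. [1, 8]).

**Proposition 1:** *Let $U$ be a rule on $\mathcal F$. Let $S:Z\to[0,\infty)$ be continuous, with the sets $\{s:|x|+S(s)\le C\}$ compact. Suppose each $U(\phi,\cdot)$ has a fixed point whose value maximizes $\phi$, and that from every other state $s$ the update $s^+=U(\phi,s)$ satisfies*

$$\phi(x^+)-\phi(x)>S(s^+)-S(s).$$

*Then $U$ is globally convergent on $\mathcal F$.*

*Proof:* The function $V=\Phi-\sum_kS(s_k)$ is continuous, has compact superlevel sets, and never decreases. If a sweep leaves $V$ unchanged, every block is at the fixed point for its section. The image is then blockwise optimal, hence optimal, and this determines the joint state. That state is therefore the unique maximizer of $V$.

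On each compact set $\{v\le V\le\max V-\epsilon\}$, a sweep increases $V$ by at least a fixed positive amount. So $V$ tends to its maximum uniformly over compact sets of initial states, and the states converge uniformly too. □

Our main result goes in the other direction.

**Theorem 1:** *Let $\mathcal F$ be $\mathcal L$ or $\mathcal C$, and let $U$ be a rule on $\mathcal F$ that settles. Suppose some run starting from a rest state $s^*(h)$ has negative gain. If $\mathcal F=\mathcal L$, suppose also that all sections of the run are tilts of $h$. Then there are $\Phi\in\mathcal F$ and an initial state from which the images produced by the algorithm are periodic and not constant.*

The proof has two parts. Appendix I shows that any nonconstant history of prime period and zero gain can be imposed, up to a small error, on every block of one large problem. Appendix II extends the losing run to such a history and removes the error by a fixed-point argument.

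## III. MAXIMUM LIKELIHOOD

### A. Rules Without Memory

**Theorem 2:** *Let $U$ be a memoryless rule on $\mathcal F=\mathcal L$ or $\mathcal F=\mathcal C$.*

*(a) If $U$ is globally convergent, then $\phi(U(\phi,x))\ge\phi(x)$ for all $\phi\in\mathcal F_d$ and all $x\in\mathbb R_+^d$.*

*(b) If this inequality always holds, and is strict unless $x$ maximizes $\phi$, then $U$ is globally convergent.*

*Proof:* For (a), put $h=\phi-\nabla\phi(x)\cdot(\,\cdot\,)$. Then $x=s^*(h)$ and $\phi$ is a tilt of $h$. Apply Theorem 1 to the run consisting of the one step on $\phi$. Part (b) is Proposition 1 with $S=0$. □

Apart from ties, global convergence on problems of every size is thus decided by an inequality in $d$ variables. We give two illustrations with $\psi=\log$.

### B. Coordinate-wise Newton-Raphson

Let $N(\phi,x)$ maximize, over $\mathbb R_+^d$, the second-order Taylor polynomial of $\phi$ at $x$. For $0<\omega\le1$ put

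$$U_\omega(\phi,x)=x+\omega\big(N(\phi,x)-x\big).$$

For $d=1$ this is the under-relaxed CNR update of [1, Sec. IV.E]. Let $\omega^*=0.7968\ldots$ be the positive root of $2\omega+\log(1-\omega)=0$.

**Corollary 1:** *For every $d$, the rule $U_\omega$ is globally convergent on $\mathcal L$ if and only if $\omega\le\omega^*$. For such $\omega$ it is also globally convergent on strictly concave emission objectives with a nonnegative quadratic penalty $P$.*

*Proof:* For these objectives $K=-\nabla^2\phi(x)$ is positive definite, so $U_\omega$ is continuous. The step $\delta=U_\omega(\phi,x)-x$ vanishes only at the maximizer. Optimality of $N$ gives $\nabla\phi(x)\cdot\delta\ge\delta'K\delta/\omega$.

Since $\delta\ge-\omega x$, the ratios $v_n=a_n\cdot\delta/(r_n+a_n\cdot x)$ exceed $-\omega$. The function

$$q(v)=\frac{v-\log(1+v)}{v^2}=\int_0^1\frac{t\,dt}{1+tv}$$

is strictly decreasing, and

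$$\phi(x+\delta)-\phi(x)\ge\sum_ny_nv_n^2\Big(\frac1\omega-q(v_n)\Big)+\Big(\frac1\omega-\frac12\Big)\delta'\nabla^2P\,\delta .$$

The condition $\omega\le\omega^*$ says that $q(-\omega)\le1/\omega$. The right side is then positive for $\delta\ne0$, and Proposition 1 applies.

Conversely, take $\phi(x)=\log(x+z)-2x$ and $x=1$, with $z>0$ small. For $d>1$, add separate pixels placed at their maximizers. Then $N=0$, and the gain tends to $2\omega+\log(1-\omega)$ as $z\downarrow0$. This is negative for $\omega>\omega^*$, so Theorem 2(a) applies. □

The choice $\omega=0.6$, made in [1] for speed, was therefore intrinsically monotonic. A related estimate, based on self-concordance, underlies the step-size test of Hien and Gillis [7].

### C. Over-Relaxation and Momentum

Let $d=1$, let $\hat x$ be the maximizer of the section, and store the previous value $x^-$ in memory. Consider

$$x^+=\big[x+\omega(\hat x-x)+\beta(x-x^-)\big]_+,\qquad\omega\ge1,\ \beta\ge0. \tag{3}$$

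**Corollary 2:** *The rule (3) is globally convergent on $\mathcal L$ only if $\omega=1$ and $\beta=0$.*

*Proof:* We may assume that the rule settles. Start from rest at $x=1$ and repeatedly apply $\phi(x)=\log(x+z)-x/\epsilon$, where $0<z<\epsilon$. Its maximizer is $\epsilon-z$.

For small $\epsilon$, the value reaches $0$ in one step if $\omega>1$, and in two steps if $\omega=1$ and $\beta>0$. The gain is $\log(z/(1+z))+1/\epsilon$, which is negative for small $z$. Apply Theorem 1. □

If $\omega-1+2\beta<1$, the rule (3) does settle, because the larger of $|x-\hat x|$ and $|x^--\hat x|$ contracts by a fixed factor every two steps. The failure is then a periodic orbit caused entirely by interaction between pixels.

## IV. PENALIZED MAXIMUM LIKELIHOOD

With memory, a block might lose now and recover later. On $\mathcal C$, Theorem 1 allows arbitrary sections, so it shows that a block can never lose more than it has already gained. Call a state *reachable* if it ends a run, possibly empty, that starts from a rest state.

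**Theorem 3:** *Let $U$ be a globally convergent rule on $\mathcal C$.*

*(a) There is a function $S\ge0$ on the reachable states, zero at rest states and depending only on $U$, with the following property. For every $\Phi\in\mathcal C$ and all reachable initial states, the quantity*

$$\Phi(\lambda)-\sum_kS(s_k) \tag{4}$$

*is nondecreasing at every update.*

*(b) If $U(a\phi,s)=U(\phi,s)$ for all $a>0$, $\phi$ and $s$, then one may take $S=0$.*

*Proof:* Let $S(s)$ be the infimum of the gains of runs from rest to $s$. This is the "required supply" of Willems [18]. By Theorem 1, $S\ge0$. The empty run gives $S=0$ at rest. Appending one step to a run gives

$$S(s^+)\le S(s)+\phi(x^+)-\phi(x).$$

Each block executes a run during the algorithm, and an update changes $\Phi$ by the gain of that step. This proves (a).

For (b), multiply all sections of a run by $a$. The states are unchanged and the gain is multiplied by $a$. Letting $a\downarrow0$ gives $S=0$. □

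Part (b) covers rules built from Newton steps or exact line searches, provided their memory involves no scale of the objective. For such a rule, a block in a reachable state that already maximizes its current section must stay where it is. Any extrapolation term that can move it destroys global convergence on $\mathcal C$.

## V. DISCUSSION

Within the class of Definition 1, the distinction in [1] between monotonic methods and methods that merely happen to converge disappears once convergence is required on every problem. A memoryless rule must be monotonic. On $\mathcal C$, a rule with memory must be monotonic for an objective of the separable form (4). Up to strictness and the regularity of $S$, the usual method of proving convergence is therefore the only one needed.

The results have the following limits.

- They concern one fixed cyclic order. We prove nothing about random orders or about raster scans that reverse direction.
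- They do not cover discontinuous rules, memory shared between blocks, or rules that use more than the section. The EM-type updates of [1], for instance, use the column sums of the system matrix separately.
- The constructed problems may be very large, and their system matrices do not come from a scanner geometry.
- We do not show that the periodic orbits are attracting. For a rule with memory, the orbit need not start with the blocks at rest.

## VI. APPENDIX I: REALIZING A HISTORY

Let $T$ be prime. We regard $T$-periodic sequences in $\mathbb R^d$ as a Euclidean space, with $\langle a,b\rangle=\sum_{t=0}^{T-1}a_t\cdot b_t$ and shift $(\sigma^qa)_t=a_{t+q}$. Since $T$ is prime, a nonconstant sequence has $T$ distinct shifts.

Let $\xi$ be a nonconstant periodic sequence in $\mathbb R^d_+$, and put $\Delta=\sigma\xi-\xi$. Then $\Delta\neq0$ and $\sum_t\Delta_t=0$, so $\Delta$ is nonconstant too.

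Take $G=mT+1$ blocks, indexed modulo $G$. Define the image $\lambda^\tau$ by

$$x_{\tau+i}=\xi_{\tau+i},\qquad i=0,\dots,G-1. \tag{5}$$

Because $G\equiv1\pmod T$, passing from $\lambda^\tau$ to $\lambda^{\tau+1}$ changes only block $\tau$, from $\xi_\tau$ to $\xi_{\tau+1}$.

Call a function $\Psi$ *circulant* if it is invariant under cyclic shifts of the blocks. Write $\Psi_\tau$ for its section through block $\tau$ at $\lambda^\tau$. For circulant $\Psi$, this section depends only on $\tau\bmod T$. Also $\lambda^T$ is a cyclic shift of $\lambda^0$, so

$$\sum_{\tau=0}^{T-1}\big[\Psi_\tau(\xi_{\tau+1})-\Psi_\tau(\xi_\tau)\big]=0. \tag{6}$$

The next two lemmas show that (6) is, approximately, the only constraint on the sections.

**Lemma 1:** *Let $\mathcal K$ be a compact set of pairs $(\xi,g)$ of $T$-periodic sequences, with $\xi\ge0$ nonconstant and $\langle g,\Delta\rangle=0$. Let $j\ge1$ and $\epsilon>0$. For all large $m$ there are circulant functions $R$ of the form (1), one for each $(\xi,g)\in\mathcal K$, whose sections depend continuously on $(\xi,g)$ and satisfy*

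$$\|R_\tau-g_\tau\cdot x\|_j\le\epsilon .$$

*Proof:* All constants below are uniform over $\mathcal K$.

*Step 1: a loop.* Put $v=\Delta/|\Delta|^2$. The shifts of $\Delta$ are distinct and have equal norms. By compactness there is $\kappa\in(0,1/4]$ with $\langle\sigma^q\Delta,v\rangle\le1-2\kappa$ for $q\not\equiv0$. Choose $\eta>0$ with $\eta|\Delta||g|\le\kappa$. For $0\le u\le1$ define

$$\alpha(u)=v\sin^2\pi u-\eta\,g\sin2\pi u,\qquad\mu_q(u)=\langle\sigma^q\Delta,\alpha(u)\rangle .$$

Then $\alpha(0)=\alpha(1)=0$ and $|\mu_q|\le2$. For $q\not\equiv0$ we have $\mu_q\le1-\kappa$. Since $\langle g,\Delta\rangle=0$, we have $\mu_0(u)=\sin^2\pi u$.

Let $F(\mu)=C[\mu-1+\kappa]_+$. Wherever $F(\mu_0(u))\ne0$ we have $\cos2\pi u<0$. So we can choose $C>0$ such that

$$-2\pi\eta\int_0^1F(\mu_0)\cos2\pi u\,du=1 .$$

Now $F(\mu_q)=0$ for $q\not\equiv0$, and $\int_0^1F(\mu_0)\mu_0'\,du=0$. Therefore

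$$\sum_{t=0}^{T-1}\int_0^1F(\mu_{\tau-t})\,\alpha_t'\,du=\int_0^1F(\mu_0)\,\alpha'_\tau\,du=g_\tau . \tag{7}$$

*Step 2: approximation of $F$.* Let $\Lambda>0$ bound the absolute values of all entries of $\alpha'$. Put $X=\sum_t\mathbf 1\cdot\xi_t$ and $B=3+\Lambda\max_{\mathcal K}X$. Call

$$f(\mu)=\nu\psi'(\rho+\nu\mu),\qquad\nu>0,\ \rho>B\nu,$$

an *atom*. We claim that finite sums $\sum_l\pm f_l$ of atoms, with repetitions allowed, are dense in $C[-2,2]$. The argument is a variant of that of Leshno et al. [19].

The closure of the set of such sums is an additive group. For real $b$, the functions

$$n\nu\big[\psi'(\rho+b/n+\nu\mu)-\psi'(\rho+\nu\mu)\big]$$

converge uniformly to $b\nu\psi''(\rho+\nu\mu)$ as $n\to\infty$. So the closure contains the real span of the functions $\psi''(\rho+\nu\mu)$.

Suppose a signed measure annihilates this span. Differentiate $k$ times in $\nu$ and let $\nu\downarrow0$. This shows that the $k$th moment of the measure, multiplied by $\psi^{(k+2)}(\rho)$, is zero for all $\rho>0$. Since $\psi$ is not a polynomial, every moment vanishes. The measure is zero, which proves the claim.

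Fix a nonempty sum $\tilde F=\sum_l\pm f_l$ with $\|\tilde F-F\|_\infty\le\epsilon/(2T\Lambda)$.

*Step 3: rays.* For an atom $f$ that carries a plus sign, define the weights

$$w_i=\frac1m\big(\Lambda\mathbf 1+\alpha_i'(i/G)\big)\in\mathbb R^d_+,\qquad i=0,\dots,G-1.$$

Introduce the $G$ rays

$$\psi\Big(\rho-\nu\Lambda X+\nu\sum_{i=0}^{G-1}w_i\cdot x_{n+i}\Big),\qquad n\in\mathbb Z_G. \tag{8}$$

Their backgrounds $\rho-\nu\Lambda X$ are positive, and their sum is circulant.

Consider the ray $n=\tau-i$ at $\lambda^\tau$, where $0\le i<G$, and put $q=\tau-i$. By (5), block $n+k$ has value $\xi_{q+k}$ for $k\ge i$, and $\xi_{q+k+1}$ for $k<i$. As a function of the value $x$ of block $\tau$, the argument in (8) is therefore $\rho+\nu\big(Y+w_i\cdot(x-\xi_\tau)\big)$, where

$$Y=-\Lambda X+\sum_{k=0}^{G-1}w_k\cdot\xi_{q+k}+\sum_{k<i}w_k\cdot\Delta_{q+k}.$$

Within one residue class modulo $T$, the points $k/G$ have spacing $T/G=1/m+O(1/m^2)$. Riemann sums give

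$$\sum_{k<i,\ k\equiv t}w_k=\Lambda\frac iG\mathbf 1+\alpha_t(i/G)+O(1/m),\qquad 0\le i\le G.$$

Using $\alpha(1)=0$ and $\sum_t\Delta_t=0$, we obtain $Y=\mu_q(i/G)+O(1/m)$.

For large $m$ and $x\in[0,j]^d$, all the arguments thus lie in $[\rho-3\nu,\rho+3\nu]\subset(0,\infty)$. Sum over $i$, again by residue classes. The gradient of the section of the sum of the rays (8) is

$$\Lambda\Big(\sum_{q=0}^{T-1}\int_0^1f(\mu_q)\,du\Big)\mathbf 1+\sum_{t=0}^{T-1}\int_0^1f(\mu_{\tau-t})\,\alpha_t'\,du+O(1/m). \tag{9}$$

Each derivative of order $2,\dots,j$ is a sum of $G$ terms of size $O(1/m^2)$, so it is $O(1/m)$.

For an atom that carries a minus sign, use the loop $\alpha(1-u)$ in place of $\alpha(u)$. This keeps the first term of (9) and reverses the sign of the second.

The first terms of (9), summed over the atoms, equal $c_0\mathbf 1$. Here $c_0>0$ is independent of $\tau$ and continuous in $(\xi,g)$. Let $R$ be the sum of all the rays, minus $c_0\sum_k\mathbf 1\cdot x_k$. Then

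$$\nabla R_\tau=\sum_t\int_0^1\tilde F(\mu_{\tau-t})\,\alpha'_t\,du+O(1/m).$$

By (7), each entry is within $\epsilon/2+O(1/m)$ of the corresponding entry of $g_\tau$. Continuity in $(\xi,g)$ is clear from (8). □

**Lemma 2:** *Let $\mathcal F$ be $\mathcal L$ or $\mathcal C$. Let a nonconstant $T$-periodic sequence $\xi\ge0$ and functions $\phi_0,\dots,\phi_{T-1}\in\mathcal F_d$ depend continuously, values included, on a parameter in a compact metric space. Suppose that*

$$\sum_{t=0}^{T-1}\big[\phi_t(\xi_{t+1})-\phi_t(\xi_t)\big]=0. \tag{10}$$

*If $\mathcal F=\mathcal L$, suppose that all the $\phi_t$ are tilts of one fixed $h$. Then for every $j$ there are $G\equiv1\pmod T$ and circulant $\Phi\in\mathcal F$ with $G$ blocks, one for each parameter value, whose sections depend continuously on the parameter and satisfy $\|\Phi_t-\phi_t\|_j\le1/j$.*

*Proof:* Suppose first that $\mathcal F=\mathcal L$ and $\phi_t=h+g_t\cdot x$. Then (10) says that $\langle g,\Delta\rangle=0$. Take $\Phi=\sum_kh(x_k)+R$, with $R$ from Lemma 1.

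Now let $\mathcal F=\mathcal C$. We may enlarge $j$ so that $[0,j]^d$ contains every $\xi_t$. We let each block read its phase from averages of the other blocks:

$$b_{k,i}(\lambda)=\frac1m\sum_{l=0}^{m-1}x_{k+i+lT},\qquad i=1,\dots,T.$$

The vector $b_k=(b_{k,1},\dots,b_{k,T})$ does not involve $x_k$. At $\lambda^\tau$, the vector $b_\tau$ equals $b^\tau=(\xi_{\tau+1},\dots,\xi_{\tau+T})$. For $A>0$ define

$$H(x,b)=-\log\sum_{t=0}^{T-1}\exp\big(A\,b^t\cdot b-\phi_t(x)\big),\qquad\Psi(\lambda)=\sum_kH\big(x_k,b_k(\lambda)\big).$$

The function $H$ is smooth and concave. It is strictly concave along any segment on which $x$ varies. For $b\ge0$ we have $H(x,b)\le\phi_0(x)$. Hence $\Psi\in\mathcal C$, and $\Psi$ is circulant.

The vectors $b^t$ are distinct and have equal norms. So $b^\tau\cdot b^\tau-b^t\cdot b^\tau$ has a uniform positive lower bound for $t\not\equiv\tau$. It follows that

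$$\|H(\cdot,b^\tau)-\phi_\tau\|_j\to0\quad\text{uniformly as }A\to\infty. \tag{11}$$

Fix $A$ and let $m\to\infty$. The section $\Psi_\tau$ is $H(x,b^\tau)$ plus the terms belonging to the blocks $\tau+k$, for $1\le k<G$. In each of these terms, $x$ enters only the component of $b_{\tau+k}$ with index $i\equiv1-k\pmod T$, and it has coefficient $1/m$. By (5),

$$b_{\tau+k,i}=(1-k/G)\,\xi_{\tau+k+i}+(k/G)\,\xi_{\tau+k+i-1}+O(1/m)$$

for every $i$, uniformly for $x\in[0,j]^d$.

The total gradient of these terms is thus a sum of $T$ Riemann sums, one for each residue of $k$. It converges uniformly to a vector $\bar g_\tau$ that is independent of $x$ and continuous in the parameter. Their higher derivatives are $O(1/m)$. Hence

$$\|\Psi_\tau-H(\cdot,b^\tau)-\bar g_\tau\cdot x\|_j\to0\quad\text{uniformly as }m\to\infty. \tag{12}$$

Passing to this limit in (6) gives

$$\langle\bar g,\Delta\rangle=-\sum_{\tau=0}^{T-1}\big[H(\xi_{\tau+1},b^\tau)-H(\xi_\tau,b^\tau)\big].$$

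By (10) and (11), the right side tends uniformly to zero as $A\to\infty$. Put

$$g=-\bar g+\langle\bar g,\Delta\rangle\,\Delta/|\Delta|^2 .$$

Then $\langle g,\Delta\rangle=0$, and $\bar g+g\to0$ uniformly as $A\to\infty$.

Choose $A$ so large that the error in (11) and the entries of $\bar g+g$ are at most $1/(4j)$. Apply Lemma 1 to the pairs $(\xi,g)$, with $\epsilon=1/(4j)$. Take $m$ so large that the error in (12) is also at most $1/(4j)$. Since $R$ is concave and bounded above, $\Phi=\Psi+R$ lies in $\mathcal C$, and it has the required sections. □

## VII. APPENDIX II: PERIODIC ORBITS

*Proof of Theorem 1:* Let $s^\circ=s^*(h)$. Its value $x^\circ$ is the maximizer of $h$. Let the given run have gain $-3\gamma<0$ and final value $\bar x$.

Every section used in Steps 1 and 2 is a convex combination of $h$, the sections of that run, and functions of the form (2). All of them therefore lie in $\mathcal F_d$, and they are tilts of $h$ when $\mathcal F=\mathcal L$.

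To *hold* a section $\phi$ means to apply it many times in succession. The gain of a hold telescopes. As its length grows, the state tends to $s^*(\phi)$ and the gain tends to $\max\phi-\phi(x)$, where $x$ is the starting value. Both limits are uniform over compact sets of starting states.

*Step 1: a slow return.* For $z\ne x^\circ$ define

$$J(x)=\big[h_z(z)-h_z(x)\big]+\big[h(x^\circ)-h(z)\big].$$

This is the limiting gain, from value $x$, of holding $h_z$ and then $h$. We have $J(x^\circ)>0$, and $J(x^\circ)\to0$ as $z\to x^\circ$. Fix $z$ with $J(x^\circ)<\gamma$.

Extend the given run by holding $h_{z_0},\dots,h_{z_L}$ in turn, where

$$z_l=\bar x+(l/L)(x^\circ-\bar x).$$

The first hold has limiting gain zero. Since $\nabla h_{z_l}(z_l)=0$, each later hold has limiting gain $O(1/L^2)$. Take $L$ large, and then choose the lengths of the holds successively large enough. We obtain a run from $s^\circ$, with sections $f_0,\dots,f_{n-1}$, whose gain is below $-2\gamma$ and whose final value $x$ satisfies $J(x)<\gamma$.

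*Step 2: a family of nearly closed runs.* For $\theta\in[0,1]$ put

$$\phi_t=(1-\theta)f_t+\theta h,\qquad0\le t<n .$$

Let $\Gamma(\theta,s)$ be the gain of these $n$ steps from the state $s$, plus $J$ evaluated at their final value. The function $\Gamma$ is continuous, and

$$\Gamma(0,s^\circ)<-\gamma,\qquad\Gamma(1,s^\circ)=J(x^\circ)>0.$$

Choose $0<\varrho<|z-x^\circ|/2$ so small that $\Gamma(0,\cdot)<0<\Gamma(1,\cdot)$ on the compact convex set

$$\mathcal N=\{s\in Z:|s-s^\circ|\le\varrho\}.$$

Continue the sequence $\phi_t$ by holding $h_z$ for $n_1$ steps and then $h$ for $n_2$ steps. Put $T=n+n_1+n_2$. The states reached after $n$ steps from $(\theta,s_0)\in[0,1]\times\mathcal N$ form a compact set. We can therefore choose $n_1$, and then $n_2$ with $T$ prime, so that for all such $(\theta,s_0)$:

1. $|s_T-s^\circ|<\varrho$;
2. $|x_{n+n_1}-z|<\varrho$, so that $x_0,\dots,x_{T-1}$ are not all equal;
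3. the total gain $W$ is negative at $\theta=0$ and positive at $\theta=1$.

Now allow errors $e_t$ with $|e_t|\le\delta$:

$$s_{t+1}=\Pi\big(U(\phi_t,s_t)+e_t\big),\qquad0\le t<T, \tag{13}$$

where $\Pi$ is the projection onto $Z$. Define $W$ by the same formula as before. By continuity and compactness, properties 1–3 persist for some $\delta>0$.

*Step 3: exact closure.* Let $D$ be the compact convex set of all $(\theta,s_0,e_0,\dots,e_{T-1})$ with $\theta\in[0,1]$, $s_0\in\mathcal N$ and $|e_t|\le\delta$. Let $D_0$ be its closed subset on which $s_T=s_0$ and $W=0$.

On $D_0$ the values $\xi_t=x_t$ extend to a nonconstant $T$-periodic sequence satisfying (10). Apply Lemma 2 with parameter space $D_0$, and define the continuous functions

$$E_t=U(\Phi_t,s_t)-U(\phi_t,s_t)\quad\text{on }D_0 .$$

These tend to zero uniformly as $j\to\infty$. Otherwise they would stay away from zero along a convergent sequence of parameter values. Along that sequence $\Phi_t$ and $\phi_t$ have the same limit, which contradicts the continuity of $U$.

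Fix $j$ with $|E_t|\le\delta$ for all $t$. By Tietze's theorem, followed by projection onto the ball, extend each $E_t$ continuously to $D$ with the same bound. Consider the map

$$(\theta,s_0,e)\mapsto\big(\min\{1,[\theta-W]_+\},\ s_T,\ E\big).$$

It is continuous, and by property 1 it sends $D$ into $D$. Brouwer's theorem gives a fixed point.

Property 3 excludes $\theta=0$ and $\theta=1$ at that point, so $W=0$. Also $s_T=s_0$, so the point lies in $D_0$. There $e_t=E_t$, and (13) becomes

$$s_{t+1}=U(\Phi_t,s_t),\qquad t\in\mathbb Z_T, \tag{14}$$

with no error.

Take the objective $\Phi$ attached to this point, and start block $i$ in state $s_{i\bmod T}$, for $i=0,\dots,G-1$. We claim that just before update $\tau$, block $\tau+i$ is in state $s_{\tau+i}$ for $0\le i<G$.

If this holds at $\tau$, the image is $\lambda^\tau$ and the active section is $\Phi_\tau$. By (14), the active block moves to $s_{\tau+1}=s_{\tau+G}$. This is the claim at $\tau+1$.

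The algorithm therefore produces the images $\lambda^\tau$ of (5). They repeat after $GT$ updates, and by property 2 they are not constant. □

## REFERENCES

[1] J A Fessler and A O Hero. Space-alternating generalized EM algorithms for penalized maximum-likelihood image reconstruction. Technical Report 286, Comm. and Sign. Proc. Lab., Univ. of Michigan, 1994.

[2] L A Shepp and Y Vardi. Maximum likelihood reconstruction for emission tomography. *IEEE Tr. Med. Im.*, 1(2):113–122, 1982.

[3] C A Bouman and K Sauer. A unified approach to statistical tomography using coordinate descent optimization. *IEEE Tr. Im. Proc.*, 5(3):480–492, 1996.

[4] S Saquib, J Zheng, C A Bouman, and K D Sauer. Provably convergent coordinate descent in statistical tomographic reconstruction. In *Proc. IEEE Intl. Conf. Im. Proc.*, 1996.

[5] J Zheng, S S Saquib, K Sauer, and C A Bouman. Parallelizable Bayesian tomography algorithms with rapid, guaranteed convergence. *IEEE Tr. Im. Proc.*, 9(10):1745–1759, 2000.

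[6] C-J Hsieh and I S Dhillon. Fast coordinate descent methods with variable selection for non-negative matrix factorization. In *Proc. ACM SIGKDD*, 2011.

[7] L T K Hien and N Gillis. Algorithms for nonnegative matrix factorization with the Kullback-Leibler divergence. arXiv:2010.01935.

[8] W I Zangwill. *Nonlinear programming: a unified approach*. Prentice-Hall, 1969.

[9] M Razaviyayn, M Hong, and Z-Q Luo. A unified convergence analysis of block successive minimization methods for nonsmooth optimization. *SIAM J. Optim.*, 23(2):1126–1153, 2013.

[10] Y Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.*, 27:372–376, 1983.

[11] R S Varga. *Matrix iterative analysis*. Prentice-Hall, 1962.

[12] M J D Powell. On search directions for minimization algorithms. *Math. Programming*, 4:193–201, 1973.

[13] J Bolte and E Pauwels. Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999.

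[14] B Goujaud, A Taylor, and A Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.

[15] J E Colgate and N Hogan. Robust control of dynamically interacting systems. *Intl. J. Control*, 48(1):65–88, 1988.

[16] S Stramigioli. Energy-aware robotics. In *Mathematical Control Theory I*, pages 37–50. Springer, 2015.

[17] S Z Khong and A van der Schaft. The converse of the passivity and small-gain theorems for input-output maps. *Automatica*, 2018. arXiv:1707.00148.

[18] J C Willems. Dissipative dynamical systems, part I: General theory. *Arch. Rational Mech. Anal.*, 45(5):321–351, 1972.

[19] M Leshno, V Y Lin, A Pinkus, and S Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6(6):861–867, 1993.
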